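# Irrelevant Inputs Give Rise to Spurious Local Minima Unless the Data Are Weakly Separable or Realizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We take a training set of binary vectors for a sigmoid net without hidden layers, and append $n$ binary inputs that have no bearing on the outputs. If the data are weakly separable, or if the net can reproduce their mean outputs exactly, the squared error has no spurious local minima for any $n$. We prove that in every other case it has $2^{n^2+O(n\log n)}$ nondegenerate ones. This applies, for instance, to the truth table of the exclusive or of two out of $n+2$ variables.

## 1. Introduction

A local minimum of an error function is called *spurious* if it is not a global minimum. Sontag and Sussmann [10] found one for a single sigmoid neuron, using 125 carefully chosen binary instances. They pointed out that problems met in practice might behave better than constructed ones, and called for a description of the features that would account for this.

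Two such features are known. One is *separability*: gradient descent succeeds on separable data if overclassification is not penalized [11], although it can fail otherwise [4]. The other is *realizability*: if the mean outputs are produced by a neuron of the same kind, then the only critical point is the global minimum (cf. [7, 12]). On the negative side, Auer, Herbster and Warmuth [3] constructed $m$ real-valued instances in dimension $d$ with $\lfloor m/d\rfloor^d$ local minima, and Safran and Shamir [9] gave a related construction for rectified linear units. Like the example of [10], these training sets were designed to be bad. They do not say what happens to a problem that is handed to us.

We ask which problems remain free of spurious minima when the net is also given some inputs that are irrelevant to the task. The answer is that the two known features are the only ones. Every other problem acquires spurious minima, and the logarithm of their number is asymptotic to that in the construction of [3] with as many weights and instances.

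To be precise, let $\theta=\tanh$ and $I=\{1,-1\}$. A *training set* $\mathbf c$ is a sequence of pairs $(a^j,b^j)\in I^k\times[-1,1]$, $j=1,\dots,m$. Repetitions are allowed, and we assume that the $a^j$ span $\mathbb R^k$. To append $n$ irrelevant inputs is to replace each pair by the $2^n$ pairs $((a^j,u),b^j)$, $u\in I^n$. The error function becomes

$$E_n(w,v)=\sum_{j=1}^m\sum_{u\in I^n}\Big[\theta\big(\langle a^j,w\rangle+\langle u,v\rangle\big)-b^j\Big]^2,\qquad (w,v)\in\mathbb R^k\times\mathbb R^n. \tag{1.1}$$

For a linear unit, or for any other convex cost, the new inputs would be harmless, since symmetry would make $v=0$ optimal.

**Remark 1.1.** Changing the signs of both $a^j$ and $b^j$ does not change $E_n$. So, as in [10], we take the first component of every $a^j$ to be 1, and $w_1$ plays the role of a threshold.

The mechanism of the proof is as follows. Large weights on the irrelevant inputs saturate the neuron on almost all instances, so the error is locally governed by the few instances that remain unsaturated. A theorem of the alternative shows that the instances can balance one another in a nontrivial stable equilibrium when both features are absent. We then use a construction with subset sums to leave unsaturated only copies of this equilibrium, slightly mismatched so that they hold the weights at large values.

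Treating saturated terms as a small perturbation is the idea of [10, Lemma 3.6], and our upper bound uses the rational change of variables of that paper. Nearly singular systems of binary vectors, which force large weights, are familiar from the work of Håstad [5] and of Alon and Vu [2]. We need to control all the small subset sums of such a system, and give a separate construction for this purpose.

## 2. The classification

We call $\mathbf c$ *weakly separable* if there is a $w\ne0$ such that, for each $j$, either $\langle a^j,w\rangle=0$ or $b^j=\operatorname{sgn}\langle a^j,w\rangle$. For binary outputs this is the complete or quasi-complete separation of logistic regression [1].

We call $\mathbf c$ *realizable* if there is a $w$ such that, for each input $a$ occurring in $\mathbf c$, the mean of the outputs paired with $a$ is $\theta(\langle a,w\rangle)$.

A local minimum is *nondegenerate* if the Hessian there is positive definite.

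**Theorem 1.** *Every training set falls under exactly one of the following cases.*

1. *It is weakly separable, and for every $n\ge0$ the function $E_n$ has no critical points.*
2. *It is realizable, and for every $n\geq 0$ the only critical point of $E_n$ is its global minimum.*
3. *There is a constant $C$ such that, for all large $n$, the number of nondegenerate spurious local minima of $E_n$ lies between $2^{n^2-Cn\log n}$ and $2^{n^2+Cn\log n}$.*

*In case 3, the lower bound is achieved by minima at which the net does no better than chance. At these minima, for each $j$, the output is positive for a fraction $\frac12+O(n^{-2})$ of the vectors $u$, and*

$$E_n(w,v)=E_n(0,0)+\big(1+O(n^{-2})\big)\,m2^n. \tag{2.1}$$

For example, let $\mathbf c$ be the truth table of a Boolean function $f:I^{k-1}\to I$, with inputs $(1,a)$ and outputs $bf(a)$. Then $E_n$ is the error on the truth table of $f$ regarded as a function of $n$ more variables, and no instance is repeated.

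If $b=1$, case 3 holds unless $fg\ge0$ on the cube for some nonzero affine function $g$. It therefore holds for the exclusive or, which is orthogonal to all affine functions. If $0<b<1$, the data are never weakly separable, and they are realizable only if $f$ is affine. So with targets such as $\pm0.9$, case 3 holds for *every* Boolean function that depends on at least two variables, including the conjunction.

The minima that we construct have large weights. We do not estimate their domains of attraction, nor the smallest $n$ for which they appear.

## 3. Proof of Theorem 1

Let $p_1,p_2,\dots$ be the distinct inputs of $\mathbf c$. Suppose that $p_i$ occurs $\alpha_i$ times, with mean output $\beta_i$, and put $\ell_i(s)=\alpha_i(\theta(s)-\beta_i)^2$. Up to an additive constant,

$$E_n(w,v)=\sum_i\sum_{u\in I^n}\ell_i\big(\langle p_i,w\rangle+\langle u,v\rangle\big). \tag{3.1}$$

The argument of a term of (3.1) will be called its *activation*. We have

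$$\ell_i'=2\alpha_i(\theta-\beta_i)(1-\theta^2),\qquad \ell_i''=2\alpha_i(1-\theta^2)(1+2\beta_i\theta-3\theta^2), \tag{3.2}$$

so both derivatives are $O(e^{-2|s|})$. All constants in this section depend on $\mathbf c$ only. For a vector $x$ and a set $S$ of indices, we write $x(S)=\sum_{e\in S}x_e$.

Suppose that $\bar w$ weakly separates $\mathbf c$. Then $\beta_i=\operatorname{sgn}\langle p_i,\bar w\rangle$ whenever $\langle p_i,\bar w\rangle\neq0$, and this occurs for some $i$. Hence $\mathbf c$ is not realizable, and by (3.2) the derivative of $E_n$ in the direction $(\bar w,0)$ is negative everywhere.

Suppose instead that $\bar w$ realizes $\mathbf c$. Then (3.1) vanishes at $(\bar w,0)$. Its derivative at $(w,v)$ in the direction $(w-\bar w,v)$ is a sum of terms $\ell_i'(s)(s-\langle p_i,\bar w\rangle)$, where $s$ is the activation. Each term is positive unless $s=\langle p_i,\bar w\rangle$. Since the vectors $(p_i,u)$ span $\mathbb R^{k+n}$, the sum is positive unless $(w,v)=(\bar w,0)$. This proves:

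**Lemma 3.1.** Weak separability and realizability exclude each other, and imply the conclusions of cases 1 and 2, respectively.

The upper bound in case 3 is derived in Appendix B. *For the rest of this section, $\mathbf c$ is neither weakly separable nor realizable.* This hypothesis is used only in the next lemma.

**Lemma 3.2.** There are a number $\eta>0$ and triples $(i(j),\lambda_j,\bar s_j)$, $j=1,\dots,K$, such that the $\lambda_j$ are nonzero integers, the $p_{i(j)}$ span $\mathbb R^k$, and

$$\ell_{i(j)}'(\bar s_j)=\eta\lambda_j,\qquad \ell_{i(j)}''(\bar s_j)>0,\qquad \sum_j\lambda_jp_{i(j)}=0,\qquad \sum_j\lambda_j\bar s_j=0. \tag{3.3}$$

**Proof.** Consider the vectors $\ell_i'(s)\,(p_i,s)\in\mathbb R^{k+1}$, for all $i$ and $s$ with $\ell_i''(s)>0$. Suppose that they all have nonnegative inner product with $(w,c)$. We claim that $(w,c)=0$.

If $|\beta_i|<1$, then $\ell_i''>0$ near $\delta_i=\theta^{-1}(\beta_i)$, where $\ell_i'$ changes from negative to positive. Therefore

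$$\langle p_i,w\rangle+c\delta_i=0,\qquad c\ge0. \tag{3.4}$$

If $|\beta_i|=1$, then $\ell_i'$ has the sign of $-\beta_i$, and $\ell_i''(s)>0$ exactly when $\beta_i\theta(s)>-\frac13$. So $\beta_i(\langle p_i,w\rangle+cs)\le0$ for these $s$. Taking $\beta_is$ to be zero, large and positive, and small and negative, we get in turn

$$\beta_i\langle p_i,w\rangle\le0,\qquad c\le0,\qquad c\geq 0\ \text{ if }w=0. \tag{3.5}$$

If $c>0$, only (3.4) can occur, and $-w/c$ realizes $\mathbf c$. So $c\le0$. Then $\langle p_i,w\rangle=0$ in (3.4), and $-w$ would weakly separate $\mathbf c$ if it were nonzero. So $w=0$, and then $c=0$, as claimed.

By continuity, the claim remains true if we keep only those $s$ for which $\ell_i'(s)$ is rational and nonzero. The convex cone generated by the remaining vectors lies in no closed half-space, so it is all of $\mathbb R^{k+1}$. We thus obtain finitely many of them, $f_j(p_{i(j)},s_j)$ with $f_j=\ell'_{i(j)}(s_j)$, which span $\mathbb R^{k+1}$ and satisfy a linear relation with positive real coefficients $\mu_j$.

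For $\eta$ near 1, let $s_j(\eta)$ be the solution near $s_j$ of $\ell_{i(j)}'(s)=\eta f_j$. The function $\sum\mu_jf_js_j(\eta)$ vanishes at $\eta=1$, and its derivative there is $\sum\mu_jf_j^2/\ell_{i(j)}''(s_j)>0$. So it still has a zero near 1 if $\mu$ is changed slightly.

The equations $\sum\mu_jf_jp_{i(j)}=0$ have rational coefficients, so we can make $\mu$ rational while preserving them. Let $\bar s_j$ be the value of $s_j(\eta)$ at the resulting zero. Clear the denominators of the $\mu_j$ and repeat the $j$th entry $\mu_j$ times. Finally, clear the denominators of the $f_j$ to obtain the $\lambda_j$, and rescale $\eta$ accordingly. ∎

We now encode this equilibrium using a bounded number of irrelevant inputs. Fix $\rho,\gamma>0$ such that $\ell_{i(j)}''\ge\gamma$ on $[\bar s_j-3\rho,\bar s_j+3\rho]$ for all $j$. Fix an integer $L$ with

$$L>\max|\lambda_j|,\qquad (2KL-3)\gamma\rho>\eta\max|\lambda_j|. \tag{3.6}$$

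Make $2L$ copies of each triple, and let $j$ range from now on over the set $J$ of all copies. Then (3.3) still holds. Copies of the same triple are said to be of the same *type*. In each type, give $L$ copies the sign $\sigma_j=1$ and the others the sign $\sigma_j=-1$.

Put $\chi_j=\sigma_j\lambda_j$, so that $\chi(J)=0$. Call a nonempty proper subset $T$ of $J$ *balanced* if $\chi(T)=0$. For instance, two elements of the same type and opposite signs form a balanced set, which we call a *couple*.

**Lemma 3.3.** Let $\nu\in\mathbb R^J$ satisfy $\nu(T)\in\{0,1\}$ for all balanced $T$. Then, up to adding a multiple of $\chi$, the vector $\nu$ is either zero or a standard basis vector.

**Proof.** Two disjoint couples cannot both have mass 1, because their union is balanced. Within a type, $\nu$ is constant on the elements of at least one sign, since otherwise the couples would have three different masses. As $L\ge2$, it follows that either all couples have mass 0, or the couples of mass 1 are exactly those containing a certain $j_0$. In the latter case, subtract 1 from $\nu_{j_0}$. Now $\nu_j=\pi_j\chi_j$, where $\pi_j$ depends only on the type of $j$.

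Let $j,j'$ have different types. Take $|\lambda_{j'}|$ elements of the type of $j$ with $\chi>0$, and $|\lambda_j|$ elements of the type of $j'$ with $\chi<0$. By (3.6) we can avoid $j_0$. This set is balanced and has mass $|\lambda_j\lambda_{j'}|(\pi_j-\pi_{j'})$, so $\pi_j\ge\pi_{j'}$. By symmetry, all the $\pi_j$ are equal. ∎

Let $T_1,\dots,T_r$ be a list in which each balanced set occurs twice. The two indices of the same set are *twins*. Put $S_j=\{e:j\in T_e\}$. These sets are distinct, and each is a union of pairs of twins.

Let $N=n-1-r$. Describe $u\in I^n$ by its first component $\sigma$, together with the sets $S\subseteq\{1,\dots,r\}$ and $Z\subseteq\{1,\dots,N\}$ of positions, among the next $r$ and the last $N$, at which it differs from $\sigma$. After an invertible linear change of variables from $v$ to $(\kappa,x,y)\in\mathbb R\times\mathbb R^r\times\mathbb R^N$, the term $(i,\sigma,S,Z)$ of (3.1) has activation

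$$\langle p_i,w\rangle+\sigma\big(\kappa+x(S)+y(Z)\big). \tag{3.7}$$

Write $\omega=(w,\kappa,x)$, and define a linear map $\varphi$ with values in $\mathbb R^J$ by

$$\varphi_j(\omega)=\langle p_{i(j)},w\rangle+\sigma_j\big(\kappa+x(S_j)\big). \tag{3.8}$$

We have $\sum\lambda_j\varphi_j=0$. Conversely, if $\sum\mu_j\varphi_j=0$, then the vector $(\sigma_j\mu_j)$ has mass 0 on every balanced set, so $\mu$ is a multiple of $\lambda$ by Lemma 3.3. Thus the image of $\varphi$ is $\lambda^\perp$, which contains $\bar s$. Let $V=\ker\varphi$.

**Lemma 3.4.** Let $B\subseteq\{1,\dots,r\}$ contain no pair of twins. The linear form

$$\psi(\omega)=\langle p_i,w\rangle+\sigma\big(\kappa+x(S)-x(B)\big) \tag{3.9}$$

vanishes on $V$ if and only if $(i,\sigma,S)=(i(j),\sigma_j,S_j\cup B)$ for some $j$ with $S_j\cap B=\emptyset$.

**Proof.** The condition is sufficient, since it gives $\psi=\varphi_j$. Conversely, suppose that $\psi=\sum\mu_j\varphi_j$, and put $\nu_j=\sigma\sigma_j\mu_j$. The coefficients of $x_e$ give $\nu(T_e)=1_S(e)-1_B(e)$. Every balanced set is $T_e$ for some $e\notin B$, so Lemma 3.3 applies. It shows that $\psi=0$ or $\psi=\sigma\sigma_j\varphi_j$ for some $j$. The coefficient of $w_1$ is 1 in both $\psi$ and $\varphi_j$. Hence $\sigma=\sigma_j$ and $\psi=\varphi_j$, so that $i=i(j)$ and $1_S=1_{S_j}+1_B$. ∎

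If $\omega\in V$ and $x=0$, then $\langle p_{i(j)},w\rangle\pm\kappa=0$ for all $j$, so $\omega=0$. Thus the coordinates $x_e$ span the dual of $V$.

Number the list so that $T_1=\{j_1,j_2\}$ and $T_2=\{j_1,j_3\}$ are distinct couples. The difference of the unit vectors of two twins lies in $V$, so $x_1$ and $x_2$ are independent on $V$. We may therefore assume that $x_1,\dots,x_q$ is a basis of the dual of $V$. Let

$$\mathcal B=\big\{\emptyset,\{1\},\dots,\{q\},\{1,2\}\big\}.$$

For $B\in\mathcal B$, put $J_B=\{j:S_j\cap B=\emptyset\}$, which is nonempty, and

$$G_B(s,\zeta)=\sum_{j\in J_B}\ell_{i(j)}(s_j+\sigma_j\zeta),\qquad s\in\mathbb R^J,\ \zeta\in\mathbb R. \tag{3.10}$$

The next lemma provides the mismatch mentioned in the introduction: the equilibrium value of $\zeta$ is not additive in $B$.

**Lemma 3.5.** There are constants $Q$ and $t_0>0$ with the following property. Let $N_B$, $B\in\mathcal B$, be positive numbers with $N_\emptyset\ge QN_B$ for $B\ne\emptyset$. Then there are $s\in\lambda^\perp$ and numbers $\zeta_B$, with $\zeta_\emptyset=0$, such that

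$$\partial_\zeta G_B(s,\zeta_B)=0\ \text{ for all }B\in\mathcal B,\qquad \sum_BN_B\nabla_sG_B(s,\zeta_B)\in\mathbb R\lambda, \tag{3.11}$$

$$|s_j+\sigma_j\zeta_B-\bar s_j|\le2\rho\ \text{ for all }j,B,\qquad |\zeta_{\{1,2\}}-\zeta_{\{1\}}-\zeta_{\{2\}}|\ge t_0. \tag{3.12}$$

**Proof.** We have $\partial_\zeta G_B(\bar s,0)=\eta\chi(J_B)$. For $B=\{e\}$ this is zero, since $J_B=J\setminus T_e$, and we put $\bar\zeta_B=0$.

For $B=\{1,2\}$ we have $J_B=J\setminus\{j_1,j_2,j_3\}$, so $\chi(J_B)=\chi_{j_1}\ne0$. Moreover, $\partial^2_\zeta G_B(\bar s,\zeta)\ge(2KL-3)\gamma$ for $|\zeta|\le\rho$. By (3.6), $G_B(\bar s,\cdot)$ has a critical point $\bar\zeta_B$ with $0<|\bar\zeta_B|<\rho$. Let $t_0=|\bar\zeta_B|/2$.

Divide the second condition of (3.11) by $N_\emptyset$, and omit the first one for $B=\emptyset$. What remains is a system for $s\in\lambda^\perp$ and the $\zeta_B$, $B\ne\emptyset$, with parameters $N_B/N_\emptyset$. When the parameters vanish, $(\bar s,\bar\zeta)$ is a solution, because $\nabla_sG_\emptyset(\bar s,0)=\eta\lambda$. The Jacobian there is block triangular, with positive definite diagonal blocks. The implicit function theorem gives a solution satisfying (3.12) if $Q$ is large.

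To recover the omitted equation, take the inner product of the second condition with the vector $(\sigma_j)$, which lies in $\lambda^\perp$. This gives $\sum_BN_B\partial_\zeta G_B(s,\zeta_B)=0$, and all terms with $B\ne\emptyset$ already vanish. ∎

The weights $y$ will be used to select the sums $G_B$ and to saturate everything else. Call a nonzero $y\in\mathbb R^N$ *rigid* if every $y'$ such that $y'(Z)=0$ whenever $y(Z)=0$ is a multiple of $y$.

Let $\Theta(h)$ be the number of linear threshold functions of $h$ Boolean variables. Kahn, Komlós and Szemerédi [6, Section 4] proved that

$$\log_2\Theta(h)=h^2-h\log_2h+O(h). \tag{3.13}$$

The following lemma is proved in Appendix A.

**Lemma 3.6.** Given $q$ and $Q$, there is an integer $C_0$ with the following property. Let $R\ge2$ be a power of 2, let $Y$ be a set of at most $q+1$ nonzero integers in $(-R,R)$, and let $N>C_0\log_2R$. Then there are at least $\Theta(N-C_0\log_2R)$ pairwise nonproportional rigid vectors $y\in\mathbb R^N$ such that:

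- (a) the sums $y(Z)$ lying in $(-R,R)$ take exactly the values in $Y\cup\{0\}$;
- (b) the value 0 is taken at least $Q$ times as often as each value in $Y$;
- (c) $|y(Z)|<R$ for at most a fraction $1/R$ of the sets $Z$.

We can now construct the minima. Since $V$ is a rational subspace, we can fix an integer point $\omega^0=(w^0,\kappa^0,x^0)\in V$ with two properties. First, the numbers $x^0(B)$, $B\in\mathcal B$, are distinct. Second, a form (3.9) with $B\in\mathcal B$ vanishes at $\omega^0$ only if it vanishes on $V$. Put

$$y_B=-n^2x^0(B)\ \text{ for }B\ne\{1,2\},\qquad y_{\{1,2\}}=y_{\{1\}}+y_{\{2\}}+1. \tag{3.14}$$

Let $Y=\{y_B:B\ne\emptyset\}$, and let $R$ be the least power of 2 with $R\ge(\|\omega^0\|_1+1)n^2$. For large $n$, Lemma 3.6 and (3.13) provide $2^{n^2-O(n\log n)}$ vectors. Let $y^0$ be any one of them. Let $\mathcal Z_B=\{Z:y^0(Z)=y_B\}$ and $N_B=|\mathcal Z_B|$.

Call the terms $(i(j),\sigma_j,S_j\cup B,Z)$ with $B\in\mathcal B$, $j\in J_B$ and $Z\in\mathcal Z_B$ *active*. Their sum is

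$$F(\omega,y)=\sum_{B\in\mathcal B}\ \sum_{Z\in\mathcal Z_B}G_B\big(\varphi(\omega),\,x(B)+y(Z)\big). \tag{3.15}$$

Consider the activation of an inactive term at the point $X^0=(n^2\omega^0,y^0)$. If $|y^0(Z)|\ge R$, it has the sign of $\sigma y^0(Z)$ and absolute value at least $n^2$. Otherwise $Z\in\mathcal Z_B$ for some $B$, and the activation differs by at most 1 from $n^2\psi(\omega^0)$, with $\psi$ as in (3.9). By Lemma 3.4, $\psi(\omega^0)$ is a nonzero integer. This proves:

**Lemma 3.7.** At $X^0$, every inactive term has an activation of absolute value at least $n^2-1$.

Take $s$ and $\zeta_B$ from Lemma 3.5. Let $\omega^1$ be the unique point with $\varphi(\omega^1)=s$ and $x^1_e=\zeta_{\{e\}}$ for $e\le q$. By (3.12), $\omega^1=O(1)$. Put

$$t=\zeta_{\{1,2\}}-\zeta_{\{1\}}-\zeta_{\{2\}},\qquad X^1=tX^0+(\omega^1,0). \tag{3.16}$$

At $X^1$ we have $\varphi(\omega)=s$ and, by (3.14), $x(B)+y(Z)=\zeta_B$ for every $B\in\mathcal B$ and $Z\in\mathcal Z_B$. Since $\varphi$ takes values in $\lambda^\perp$, the equations (3.11) show that $\nabla F(X^1)=0$.

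Next we bound the Hessian of $F$. Suppose that all active terms have activation zero at some $(\omega,y)$. Taking $B=Z=\emptyset$ gives $\omega\in V$. It follows that $x(B)+y(Z)=0$ for all $B\in\mathcal B$ and $Z\in\mathcal Z_B$. The case $B=\emptyset$ and rigidity give $y=cy^0$ for some $c$, so $x(B)=-cy_B$ for all $B$. Now $x(B)$ is additive in $B$ and $y_B$ is not, so $c=0$. Then $x_1=\dots=x_q=0$, and $\omega=0$.

Therefore the active forms (3.7) include $d=k+n$ linearly independent ones. Their matrix has entries in $\{0,\pm1\}$, so its determinant is at least 1 in absolute value and its singular values are at most $d$. Its smallest singular value is thus at least $d^{-d}$.

On the ball of radius $\rho/\sqrt d$ about $X^1$, each activation differs by at most $\rho$ from its value at $X^1$. By (3.12) and the choice of $\gamma$, the Hessian of $F$ is at least $\gamma d^{-2d}$ times the identity on this ball.

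On the same ball, the inactive terms have activations of absolute value at least $t_0n^2-O(1)$, by Lemma 3.7 and (3.16). There are at most $m2^n$ of them. For large $n$, the gradient and Hessian of their sum therefore have norm at most $e^{-t_0n^2}$. Hence the Hessian of $E_n$ is at least $\frac\gamma2d^{-2d}$ times the identity on the ball, and on its boundary

$$E_n-E_n(X^1)\ \ge\ \frac\gamma4\,d^{-2d}\,\frac{\rho^2}{d}-e^{-t_0n^2}\frac{\rho}{\sqrt d}\ >\ 0. \tag{3.17}$$

These estimates are uniform in $y^0$, and we conclude:

**Lemma 3.8.** For all large $n$ and every choice of $y^0$, the function $E_n$ has a nondegenerate local minimum $X^*$ within distance $\rho/\sqrt d$ of $X^1$.

Different choices of $y^0$ give different minima. Indeed, fix $j\in J$. If $B\ne\emptyset$ and $j'\in J_B$, then $S_{j'}\cup B$ is not a union of pairs of twins, so it differs from $S_j$. Thus the term $(i(j),\sigma_j,S_j,Z)$ is active exactly when $y^0(Z)=0$. Its activation at $X^*$ is $O(1)$ in that case, and at least $t_0n^2-O(1)$ in absolute value otherwise. So $X^*$ determines the family $\mathcal Z_\emptyset$, which by rigidity determines $y^0$ up to a factor.

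It remains to evaluate $E_n(X^*)$. If $|y^0(Z)|\ge R$, then for each $i$ and $S$ the two values of $\sigma$ give outputs within $O(e^{-t_0n^2})$ of $1$ and $-1$, in some order. Two such instances with target $b$ contribute $2+2b^2+O(e^{-t_0n^2})$ to (1.1), as against $2b^2$ at the origin. By Lemma 3.6(c), the other sets $Z$ make up a fraction at most $n^{-2}$. This proves (2.1) and the assertion about the signs of the outputs. In particular $E_n(X^*)>E_n(0,0)$, so all these minima are spurious, and Theorem 1 follows. ∎

## Appendix A. Proof of Lemma 3.6

We regard a vector as a collection of weighted *items*. We may assume that $Q$ is a positive integer. Implied constants depend only on $q$ and $Q$. Put $U=8R^2$.

**Step 1: a system of equations.** We need integers $z_1,\dots,z_G\in[R,U/2]$, with $G=O(\log R)$, which include $2R$ and the numbers $2R+\epsilon$ for $\epsilon\in Y$. We also need $O(\log R)$ valid equations of the forms

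$$z_g=z_{g'},\qquad z_g+z_{g'}=z_{g''},\qquad z_g+z_{g'}=U, \tag{A.1}$$

with distinct indices in each, that determine all the $z_g$ once $U$ is given.

Enter every number twice, with an equation saying that the two copies agree. Start with $R,2R,4R,\dots,U/2$, linked to each other and to $U$ by doubling. Then take each $\beta=2R+\epsilon\in(R,3R)$ in turn. Pass from $R$ to $\beta R$ by doubling and adding $R$, following the binary expansion of $\beta$. Finally enter $\beta,2\beta,4\beta,\dots,R\beta$, linked by doubling. All these numbers lie in $[R,4R^2]$, as required.

**Step 2: the core.** Take eight items of weight $U$. Then, for $g=1,\dots,G$, add a pair of items of weights $H_g$ and $H_g+z_g$, where $H_g$ is the total weight of all items preceding the pair. Call this collection the *core*, and let $D$ be its total weight.

For $\Gamma\subseteq\{1,\dots,G\}$ with $|\Gamma|\le3$, put $h_\Gamma=4U+\sum_{g\in\Gamma}H_g$. We claim that a subset of the core whose sum is within $2U$ of $h_\Gamma$ contains exactly one item from each pair in $\Gamma$, and none from the other pairs.

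Suppose that this is known for the pairs after the $g$th, and remove their items from the subset. Put $h'=h_{\Gamma\cap[1,g-1]}$, so that $4U\le h'\le H_g-4U$. The remaining sum is $1_\Gamma(g)H_g+h'+\delta$, where $-\frac72U\le\delta\le2U$. It therefore lies in $(H_g,2H_g)$ if $g\in\Gamma$, and in $(0,H_g)$ if not. This forces the claim for the $g$th pair, and downward induction proves it for all pairs.

We now list $O(\log R)$ *levels*. Each is a subset sum of the core and is at least $U$. Call a level *isolated* if no subset sum lies at a positive distance less than $R$ from it.

1. The level $U$ is attained by the first eight items, taken singly. It is isolated.
2. Each level $H_g$ is attained by one item, and also by the set of all preceding items. It is isolated, since all weights are at least $U$ and $z_g\ge R$.
3. For each equation (A.1), let $\Gamma$ be its set of indices, and take the level $h_\Gamma$ plus the right-hand side. It is attained by subsets corresponding to each side of the equation. By the claim, any sum within $R$ of this level differs from it by a multiple of $U$ plus one of $0$ or $\pm z_g$, $g\in\Gamma$. Since $R\le z_g\le U/2$, the level is isolated.
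4. For each $\epsilon\in Y$, let $\Gamma$ consist of an index of $2R$ and an index of $2R+\epsilon$, and take the level $h_\Gamma+2R$. By the claim, any sum within $R$ of this level exceeds it by a multiple of $U$ plus one of $-2R$, $0$, $\epsilon$, $2R+\epsilon$. So the only differences in $(-R,R)$ are $0$ and $\epsilon$, and the latter is attained by exactly $\binom84=70$ subsets.

Suppose that new weights are given to the core, in such a way that subsets attaining the same level still have equal sums. The first level makes the first eight weights equal, say to $U'$. The levels of the third kind make the differences within the pairs satisfy (A.1) with $U'$ in place of $U$. The levels of the second kind then determine the remaining weights recursively. So the new weights are $U'/U$ times the old ones.

**Step 3: moving the levels to zero.** List the levels as $\Lambda_1,\dots,\Lambda_P$, entering the level $U$ a total of $9Q+2\log_2R+4$ times and the others once. Add to the core two items of weights $D$ and $-D$, and $P$ *switches* of weights $-D-\Lambda_l$. Call the resulting vector $\hat y$. It has $O(\log R)$ components, all of absolute value at least $U$.

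The sum of a set of added items is $D$, $0$, $-D$, one of the $-\Lambda_l$, or at most $-D-U$. The sums of the core lie in $\{0\}\cup[U,D-U]\cup\{D\}$. So a subset with sum in $(-R,R)$ is of one of two kinds. Either it has no switch and has sum zero, or it consists of one switch $l$, the item $D$, and a subset of the core with sum at distance less than $R$ from $\Lambda_l$.

By Step 2, $\hat y$ satisfies (a). Each element of $Y$ is attained 70 times, and zero at least $72Q$ times, which gives (b). The subsets with at most one switch make up a fraction $(P+1)2^{-P}\le2^{-P/2}\le1/R$, which gives (c).

To see that $\hat y$ is rigid, let $y'$ have sum zero on all zero-sum subsets of $\hat y$. By the end of Step 2, after subtracting a multiple of $\hat y$ we may assume that $y'$ vanishes on the core. The whole core together with the item $-D$ is a zero-sum set, so $y'$ vanishes on that item. It then vanishes on the item $D$, and finally on each switch.

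**Step 4: many rigid vectors.** Let $f:\{0,1\}^h\to I$ be a threshold function. As in the classical bounds on threshold weights (cf. [8]), consider the polyhedron of all $(c_0,\dots,c_h)$ such that

$$f(\xi)\,(c_0+c_1\xi_1+\dots+c_h\xi_h)\ge1\quad\text{for all }\xi\in\{0,1\}^h.$$

It is nonempty and contains no line, so it has a vertex. At this vertex, put

$$\tilde y=(c_1,\dots,c_h,\ c_0-1,\ c_0+1)\in\mathbb R^{h+2}. \tag{A.2}$$

Each tight constraint gives a zero-sum subset of $\tilde y$, consisting of the support of $\xi$ and one of the last two items. Since $h+1$ tight constraints are linearly independent, so are the indicator vectors of the corresponding subsets. Hence $\tilde y$ is rigid. The last two components differ by 2, and $\tilde y$ determines $f$. So we obtain $\Theta(h)$ pairwise nonproportional rigid vectors.

**Step 5: joining the two.** Let $M_+\ge R$ and $M_-\le-R$ be the largest and smallest subset sums of $\hat y$. Each is attained once and is at distance at least $R$ from all other sums. Put $\Delta=M_+-M_-$.

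Rescale $\tilde y$ so that the least positive difference between two of its subset sums is $\Delta$. Let $\tau$ and $\tau+\Delta$ be two such sums, and put

$$y=(\hat y,\ \tilde y,\ -\tau-M_+). \tag{A.3}$$

Choose $h=N-O(\log R)$ so that $y$ has $N$ components.

Consider a subset whose sum lies in $(-R,R)$. Suppose first that it omits the last item. A nonzero sum on $\tilde y$ is at least $\Delta$ in absolute value, and would put the total outside $(M_-,M_+)$. So its part in $\tilde y$ has sum zero.

Suppose next that it contains the last item. Its sum on $\tilde y$ must then be $\tau$ or $\tau+\Delta$, since every other sum is at most $\tau-\Delta$ or at least $\tau+2\Delta$. Its sum on $\hat y$ must accordingly be $M_+$ or $M_-$, and the total is zero. It follows that $y$ inherits (a), (b) and (c) from $\hat y$.

Finally, let $y'$ have sum zero on all zero-sum subsets of $y$. By the rigidity of the two parts, $y'=(c\hat y,c'\tilde y,c'')$ for some numbers $c,c',c''$. The two kinds of zero-sum subsets containing the last item give

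$$cM_++c'\tau+c''=0=cM_-+c'(\tau+\Delta)+c''.$$

Hence $c=c'$ and $y'=cy$, so $y$ is rigid. Different threshold functions give nonproportional vectors $y$. ∎

## Appendix B. Derivation of the upper bound

Let $d=k+n$, and use the change of variables of [10], which replaces each component $X_l$ of $X=(w,v)$ by $\xi_l=e^{2X_l}$. For $a\in I^d$,

$$\theta(\langle a,X\rangle)=\frac{\prod_{a_l=1}\xi_l-\prod_{a_l=-1}\xi_l}{\prod_{a_l=1}\xi_l+\prod_{a_l=-1}\xi_l}. \tag{B.1}$$

By (3.2), each $\partial E_n/\partial X_l$ is a sum of cubic polynomials in these quotients, of which there are at most $2^d$. Multiply by the product of the cubes of the denominators, which is positive for real $X$. The equations $\nabla E_n=0$ become $d$ polynomial equations in $\xi$ of degree at most $3d2^d$. Nondegenerate critical points become nonsingular solutions. By Bézout's inequality their number is at most

$$(3d2^d)^d=2^{n^2+O(n\log n)}.\qquad ∎$$
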